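\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\uh}{\mathbin{\upharpoonright}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\yes}{YES}
\DeclareMathOperator{\no}{NO}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{mydef}{Definition}
\numberwithin{equation}{section}

\title{\LARGE\bf A Classification of Oracle Learning Curves\\
for the Algorithmic Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the worst-case rates at which learning functions computable from
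an oracle detect patterns in infinite binary sequences. For an oracle $A$ and
$0<s<1$, let $\varphi_A(s)$ be the infimum of those $t$ for which some
$A$-computable learning function $t$-learns, in the sense of Lutz and Migunov,
every sequence of algorithmic dimension at most $s$. Define $\psi_A(s)$ in the
same way from strong learning and strong dimension. We prove that the curves
$\psi_A$ are exactly the functions with $s\le\psi(s)\le1$ for which
\[
\frac{s}{\psi(s)}\qquad\text{and}\qquad
\frac{(1-s)(\psi(s)-s)}{s(1-\psi(s))}
\]
are nondecreasing, and that $\varphi_A(s)=\min\{1,s/\theta\}$, where
$\theta=\lim_{s\to0}s/\psi_A(s)$. Each possible curve belongs to an oracle that
computes no sequence of dimension greater than $\theta$, and this bound cannot
be lowered. The proof combines prefix-by-prefix hashing with forcing by
$\Pi^0_1$ classes.
\end{abstract}

\section{Introduction}

The algorithmic dimension $\dim(X)$ of an infinite binary sequence $X$ was
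introduced by Lutz \cite{Lutz} as an effective form of Hausdorff dimension.
Its counterpart for packing dimension is the strong dimension $\Dim(X)$ of
Athreya, Hitchcock, Lutz, and Mayordomo \cite{AHLM}. These two numbers are the
lower and upper limits of the Kolmogorov complexity per bit of the prefixes of
$X$ \cite{Mayordomo,AHLM}.

Osherson and Weinstein \cite{OW} and Zaffora Blando \cite{ZB} described
randomness notions by means of learning functions, which read a sequence and
answer $\yes$ or $\no$ after each bit. Lutz and Migunov \cite{LM} extended this
approach to both dimensions. A learning function \emph{$t$-learns} $X$ if its
$\yes$ answers along $X$ have upper density at least $1-t$, while its chance of
giving $k$ such answers on fair coin tosses is at most $2^{-k}$. Lower density
gives \emph{strong} $t$-learning. The infima of the achievable $t$ are $\dim(X)$
and $\Dim(X)$ when the running averages of the answers are required to be lower
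semicomputable. Such learning functions can be far from computable. Indeed, if
$s>0$ and $t<1$, then any of them that $t$-learns all sequences of dimension at
most $s$ computes the halting problem (Observation~\ref{obs:complete}). This
raises the question of what can be learned with less computational power.

Two extreme answers follow from earlier work. Some computably random sequences
have prefixes of logarithmic complexity \cite[Theorem 7.4.8]{Nies}, so
computable learning functions can fail completely at dimension $0$. On the
other hand, Franklin, Stephan, and Yu \cite{FSY} observed that every completion
of Peano arithmetic computes a martingale dominating the optimal lower
semicomputable supermartingale, so these oracles achieve both dimensions. The
weaker compression oracles of Greenberg, Miller, and Nies \cite{GMN} achieve
them as well. For the different task of \emph{producing} complex sequences,
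intermediate behavior is known: Miller \cite{Miller} constructed a sequence of
dimension $1/2$ that computes no sequence of higher dimension. See
\cite{GM,DNC} for the dimensions produced by diagonally noncomputable
functions.

In this paper we find every possibility between the two extremes. The
\emph{learning curve} $\varphi_A(s)$ of an oracle $A$ is the infimum of those
$t$ for which an $A$-computable learning function $t$-learns all $X$ with
$\dim(X)\le s$. The \emph{strong learning curve} $\psi_A(s)$ is defined
likewise.\footnote{By Lemma~\ref{lem:mart}, these are also the $A$-computable
dimension of $\{X\mid\dim(X)\le s\}$ and the $A$-computable strong dimension of
$\{X\mid\Dim(X)\le s\}$, as defined by martingales \cite{AHLM,DMR}. The
dimensions $\dim(X)$ and $\Dim(X)$ are never relativized in this paper.}
Our main theorem (Theorem~\ref{thm:main}) has three parts.
\begin{enumerate}
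\item A function $\psi$ on $(0,1)$ is a strong learning curve if and only if
$s\le\psi(s)\le1$ and both
\begin{equation}\label{eq:laws}
\frac{s}{\psi(s)}\qquad\text{and}\qquad
\frac{(1-s)(\psi(s)-s)}{s(1-\psi(s))}
\end{equation}
are nondecreasing. Here and below, a positive number divided by $0$ is
$\infty$. No computability assumption is made on $\psi$.
\item The curve $\varphi_A$ is the tangent to $\psi_A$ at the origin, cut off
at $1$. That is, $\varphi_A(s)=\min\{1,s/\theta\}$, where
$\theta=\lim_{s\to0}s/\psi_A(s)$.
\item Every oracle with strong learning curve $\psi$ computes sequences of
dimension greater than $\theta-\varepsilon$ for all $\varepsilon>0$, and some
such oracle computes none of dimension greater than $\theta$.
\end{enumerate}

Thus one number describes an oracle's performance for dimension, while strong
dimension requires a whole function. For example, when $\theta=1/2$ the
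learning curve is always $\min\{1,2s\}$, but the strong learning curve ranges
from $2s-s^2$ up to $\min\{1,2s\}$. An oracle of the first kind strongly learns
every sequence of strong dimension below $1$ at a positive rate, yet learns
some sequence of dimension $1/2$ at no positive rate. The third part shows that
Miller's obstruction to extracting dimension is compatible with every learning
curve having $0<\theta<1$.\footnote{Miller's sequence is $\Delta^0_2$ and
attains the largest dimension in its degree. We claim neither property for our
oracles.}

Our forcing adapts the idea of Greenberg, Miller, and Nies \cite{GMN} of merging
several members of a $\Pi^0_1$ class of compression functions. Its alternative
between forcing divergence and enumerating a small set of outputs also appears
in Liu's work \cite{Liu}. The main new steps are a description of $\psi_A$ by
the complexity profiles of finite strings (Theorem~\ref{thm:psi}) and a merging
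argument that works at many lengths at once (Lemma~\ref{lem:meet}).

\section{Preliminaries}

We write $Z\uh n$ for the first $n$ bits of a binary string or sequence $Z$,
and $w\sqsubseteq Z$ if $w$ is a prefix of $Z$. For a set $B$ of strings, $[B]$
is the set of infinite sequences with a prefix in $B$, and $[w]=[\{w\}]$.
Lebesgue measure is $\lambda$, and $\log$ is to base $2$. Plain Kolmogorov
complexity, without an oracle, is $C$. The following formulas may be taken as
definitions.

\begin{theorem}[\cite{Mayordomo,AHLM}]
For every infinite binary sequence $X$,
\[
\dim(X)=\liminf_{n\to\infty}\frac{C(X\uh n)}{n},\qquad
\Dim(X)=\limsup_{n\to\infty}\frac{C(X\uh n)}{n}.
\]
\end{theorem}

A \emph{martingale} is a function $d:\zo^*\to[0,\infty)$ with
$2d(w)=d(w0)+d(w1)$. An \emph{$A$-martingale} is an $A$-computable martingale
with positive rational values. Every real-valued $A$-computable martingale is
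bounded above by an $A$-martingale \cite[Section 7.1]{DH}. Ville's inequality
\cite{DH} says that if $d(u)>0$, then at most a $1/c$ fraction of the strings
$y$ of any given length have a prefix $v$ with $d(uv)\ge c\,d(u)$.

We will use a standard kind of disperser. Such maps go back to Sipser
\cite{Sipser}; see \cite{BFL} for their use with Kolmogorov complexity.

\begin{lemma}\label{lem:disp}
From positive integers $n,m,h$ one can compute a map
\[
E:\zo^n\times\{1,\dots,h(n+m+2)\}\to\zo^m
\]
with the following property. If $B\subseteq\zo^m$ and $|B|\le(1-1/h)2^m$, then
at most $|B|$ strings $x$ have all their values $E(x,j)$ in $B$.
\end{lemma}

\begin{proof}
Choose $E$ at random. For each $k\ge0$, the probability that some such $B$ of
size $k$ contains all the values of some $k+1$ strings is at most
$2^{mk}2^{n(k+1)}2^{-(n+m+2)(k+1)}\le4^{-(k+1)}$. These bounds sum to less than
$1$, so exhaustive search finds a suitable $E$.
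\end{proof}

We call the second argument of $E$ a \emph{seed}.

\section{Learning functions and martingales}

A \emph{learning function} is a map $l:\zo^*\to\{\yes,\no\}$. Let $\#_l(w)$ be
the number of strings $v\sqsubseteq w$ with $l(v)=\yes$.

\begin{mydef}[\cite{ZB,LM}]
A learning function $l$ is a \emph{learner} if, for all $k\in\N$,
\[
\lambda\{X\mid \sup_n\#_l(X\uh n)\ge k\}\le2^{-k}.
\]
A learner \emph{$t$-learns} $X$ if $\limsup_n\#_l(X\uh n)/n\ge1-t$. It
\emph{strongly $t$-learns} $X$ if this holds with $\liminf$. An
\emph{$A$-learner} is a learner computable from $A$.
\end{mydef}

\begin{mydef}
For an oracle $A$ and $0<s<1$, let
\begin{align*}
\varphi_A(s)=\inf\{t\in[0,1]\mid{}&\text{some $A$-learner $t$-learns}\\
&\text{every $X$ with }\dim(X)\le s\},\\
\psi_A(s)=\inf\{t\in[0,1]\mid{}&\text{some $A$-learner strongly $t$-learns}\\
&\text{every $X$ with }\Dim(X)\le s\}.
\end{align*}
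\end{mydef}

The next lemma lets us pass between small sets, martingales, and learners. The
learner in its second part is essentially that of \cite{LM}.

\begin{lemma}\label{lem:mart}
Let $A$ be an oracle.
\begin{enumerate}
\item If the sets $B_{n,i}\subseteq\zo^n$ are uniformly $A$-computable, then
some $A$-martingale $d$ satisfies
$\log d(x)\ge n-\log|B_{n,i}|-O(\log(n+i+2))$ for all $n,i$ and $x\in B_{n,i}$.
\item For each $A$-martingale $d$, some $A$-learner $l$ satisfies
$\#_l(x)\ge\log d(x)-O(1)$.
\item For each $A$-learner $l$, some $A$-martingale $d$ satisfies
$\log d(x)\ge\#_l(x)-O(\log(|x|+2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), sum over the nonempty $B_{n,i}$ to form
\[
d_0(x)=\sum_{n,i}\frac{1}{(n+1)^2(i+1)^2}\cdot
\frac{\lambda([B_{n,i}]\cap[x])}{\lambda([B_{n,i}])\,\lambda([x])}.
\]
Each second factor is a martingale bounded by $2^{|x|}$, so $d_0$ is an
$A$-computable real-valued martingale. Any $A$-martingale $d\ge d_0$ will do.

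For (2), scale $d$ to have initial value $1$. Let $l(x)=\yes$ if and only if
$d(x)\ge2^{k+1}$, where $k$ counts the $\yes$ answers on proper prefixes of
$x$. Ville's inequality shows that $l$ is a learner. Since $d$ at most doubles
with each bit, induction gives $d(x)<2^{\#_l(x)+1}$.

For (3), apply (1) to the sets $\{x\in\zo^n\mid\#_l(x)\ge i\}$, which have at
most $2^{n-i}$ elements.
\end{proof}

\begin{observation}\label{obs:complete}
Let $s>0$ and $t<1$, and suppose that a learner $l$ $t$-learns every sequence of
dimension at most $s$. Then $l$ computes a sequence of dimension greater than
$s$. If the averages $\#_l(w)/|w|$ are uniformly lower semicomputable, then $l$
computes the halting problem.
\end{observation}

\begin{proof}
Lemma~\ref{lem:mart} gives an $l$-martingale that is unbounded on every
sequence of dimension at most $s$. From $l$ we can compute a sequence along
which this martingale never increases. This proves the first assertion.
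A sequence of positive dimension computes a diagonally noncomputable function
\cite{KMS}, and by Arslanov's criterion a c.e.\ set that computes such a
function is Turing complete \cite{DH}. Under the additional hypothesis,
$\{(w,k)\mid\#_l(w)\ge k\}$ is c.e.\ and Turing equivalent to $l$.
\end{proof}

We will express both curves through one function defined from finite strings.

\begin{mydef}
A set $D\subseteq\zo^*$ is \emph{large} if it contains at least half of the
strings of each length. For $0\le s<1$ and $b>0$, a string $y$ \emph{lies
under} $(s,b)$ if
\[
C(y\uh i)\le si+b|y|\qquad\text{for all }i\le|y|.
\]
The pair $(s,b)$ is \emph{hidden} from $A$ if every large $A$-computable set
contains infinitely many strings that lie under it. Let
\[
b_A(s)=\inf\{b>0\mid(s,b)\text{ is hidden from }A\},\qquad \theta_A=b_A(0).
\]
\end{mydef}

\begin{observation}\label{obs:lip}
If $0\le s<s'<1$, then $0\le b_A(s)\le1-s$ and
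\[
b_A(s')\le b_A(s)\le b_A(s')+s'-s.
\]
In particular, $b_A$ is continuous and $s+b_A(s)$ is nondecreasing.
\end{observation}

\begin{proof}
We have $C(y\uh i)\le i+O(1)\le si+(1-s)|y|+O(1)$, and
$si\le s'i\le si+(s'-s)|y|$.
\end{proof}

\section{Algorithmic dimension via oracle learning functions}

In this section we show that $\varphi_A$ depends only on $\theta_A$.

\begin{theorem}\label{thm:phi}
For every oracle $A$ and $0<s<1$,
\[
\varphi_A(s)=\min\{1,s/\theta_A\}.
\]
Moreover, for each $t<\varphi_A(s)$ there is a single sequence of dimension at
most $s$ that no $A$-learner $t$-learns.
\end{theorem}

\begin{proof}
Write $\theta=\theta_A$. For the upper bound we may assume $s<\theta$. Take a
rational $t$ with $s/\theta<t<1$, and take $q$ with $s/t<q<\theta$. Some large
$A$-computable set $D$ contains only finitely many strings under $(0,q)$.
Given $n$, let $m=\lceil tn\rceil$, and take $E$ from Lemma~\ref{lem:disp} with
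$h=2$. Let $B_n$ consist of those $x\in\zo^n$ that have no value $E(x,j)$ in
$D$. Then $|B_n|\le2^m$.

Every prefix of $E(x,j)$ has complexity at most $C(x)+O(\log n)$. Hence, if
$\dim(X)\le s$, there are infinitely many $n$ for which all the strings
$E(X\uh n,j)$ lie under $(0,q)$. So $X\uh n\in B_n$ infinitely often. By
Lemma~\ref{lem:mart}, one $A$-learner $t$-learns all these $X$.

For the lower bound, we first construct a sequence $Z$ with $\dim(Z)\le\theta$
along which every $A$-martingale is polynomially bounded. List the
$A$-martingales as $d_1,d_2,\dots$; the list need not be effective. Let $u_1$ be
empty and $f_0=1$. At stage $e\ge1$, put $f_e=f_{e-1}+c_ed_e$, with a rational
$c_e>0$ so small that $f_e(u_e)\le2f_{e-1}(u_e)$. The $A$-computable set
\[
\{y\mid f_e(u_ev)\le2f_e(u_e)\text{ for all }v\sqsubseteq y\}
\]
is large by Ville's inequality. It therefore contains a string $y$ with
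$|y|\ge2^{e+|u_e|}$ and $C(y)\le(\theta+1/e)|y|$. Put $u_{e+1}=u_ey$, and let
$Z$ be the limit of the $u_e$. Then $\dim(Z)\le\theta$. On the prefixes between
$u_e$ and $u_{e+1}$ we have $f_e\le4^e$, and for $e\ge2$ these prefixes have
length at least $2^{e-1}$. Thus $d_i(Z\uh n)=O(n^2)$ for each $i$.

Now let $t\in(0,1]$ be rational with $t\theta\le s$. Form $X$ by writing the
bits of $Z$ in the positions $n$ with $\lfloor tn\rfloor>\lfloor t(n-1)\rfloor$
and zeros elsewhere. Then $\dim(X)\le t\theta\le s$, and
$X\uh n=\pi_n(Z\uh\lfloor tn\rfloor)$ for uniformly computable injections
$\pi_n$. For an $A$-learner $l$, the set
$\{z\in\zo^{\lfloor tn\rfloor}\mid\#_l(\pi_n(z))\ge k\}$ has at most $2^{n-k}$
elements. Lemma~\ref{lem:mart}(1) gives an $A$-martingale $d$ with
\[
\log d(Z\uh\lfloor tn\rfloor)\ge tn-n+\#_l(X\uh n)-O(\log n).
\]
Hence $\#_l(X\uh n)\le(1-t)n+O(\log n)$, and $l$ does not $t'$-learn $X$ for any
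$t'<t$.
\end{proof}

\section{Strong algorithmic dimension via oracle learning functions}

A bound on strong dimension constrains all long prefixes at once. To preserve
these constraints, we hash a sequence gradually as its prefixes arrive.

\begin{theorem}\label{thm:psi}
For every oracle $A$ and $0<s<1$,
\[
\psi_A(s)=\frac{s}{s+b_A(s)}.
\]
Moreover, for each $t<\psi_A(s)$ there is a single sequence of strong dimension
at most $s$ that no $A$-learner strongly $t$-learns.
\end{theorem}

\begin{proof}
For the upper bound we may assume $b_A(s)>0$. Take a rational $t$ with
$s/(s+b_A(s))<t<1$, and take $b$ with $s(1-t)/t<b<b_A(s)$. Fix a large
$A$-computable set $D$ containing only finitely many strings under $(s,b)$.

Given $n$, let $m=\lceil tn\rceil$ and $\Delta=n-m$. Choose, computably, block
boundaries $0=i_0<i_1<\dots<i_L=m$ so that $L$ and all the block lengths are at
most $\lceil\sqrt m\rceil$. Let $E_j$ be the map of Lemma~\ref{lem:disp} with
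input length $\Delta+i_j$, output length $i_j-i_{j-1}$, and $h=4m$.

For $|w|\le m$, let $p(w)$ be the fraction of the length-$m$ extensions of $w$
that belong to $D$. For $|w|=i_{j-1}$, put
\[
B_w=\{z\in\zo^{i_j-i_{j-1}}\mid p(wz)<p(w)-1/(4m)\}.
\]
The numbers $p(wz)$ lie in $[0,1]$ and average to $p(w)$, so $B_w$ omits at
least a $1/(4m)$ fraction of the blocks $z$. Say that $x\in\zo^n$ is
\emph{caught} if, for some $j$ and some $w\in\zo^{i_{j-1}}$, all values of $E_j$
on $x\uh(\Delta+i_j)$ lie in $B_w$. This property is $A$-computable. By
Lemma~\ref{lem:disp}, the number of caught strings is at most
\[
\sum_{j=1}^{L}2^{i_{j-1}}\cdot2^{i_j-i_{j-1}}\cdot2^{n-\Delta-i_j}=L2^m.
\]

Suppose that $\Dim(X)\le s$ and that $X\uh n$ is not caught. Build a string $y$
of length $m$ as follows. Having built its prefix $w$ of length $i_{j-1}$,
append a value of $E_j$ on $X\uh(\Delta+i_j)$ that lies outside $B_w$. Then
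$p(y)\ge1/2-L/(4m)>0$, so $y\in D$. For $i_{j-1}\le i\le i_j$, the prefix
$y\uh i$ can be computed without an oracle from $X\uh(\Delta+i_j)$, the numbers
$n$ and $i$, and $j$ seeds. The seeds take $O(\sqrt n\log n)$ bits. Therefore,
uniformly in $i\le m$,
\[
C(y\uh i)\le s(\Delta+i)+o(n)\le si+\frac{s(1-t)}{t}\,m+o(m).
\]
For large $n$ this puts $y$ under $(s,b)$, contrary to the choice of $D$. So
$X\uh n$ is caught for all but finitely many $n$. By Lemma~\ref{lem:mart}, one
$A$-learner strongly $t$-learns all these $X$.

For the lower bound, take a rational $t$ with $0<t<s/(s+b_A(s))$, and let
$r=(1-t)/t$. Then $sr>b_A(s)$, so $(s,sr)$ is hidden from $A$. We build $X$ in
stages, devoting infinitely many stages to each $A$-martingale. Suppose that
$u$ has been built and that the current stage is devoted to $d$. The set
\[
\{y\mid d(u0^{\lceil r|y|\rceil}y)\le2d(u0^{\lceil r|y|\rceil})\}
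\]
is large and $A$-computable. Choose in it a string $y$ under $(s,sr)$ of length
$m\ge2^{|u|+1}$, and extend $u$ to $u0^{\lceil rm\rceil}y$.

Each prefix $w=u0^{\lceil rm\rceil}(y\uh i)$ satisfies
\[
C(w)\le si+srm+O(\log m)\le s|w|+O(\log(|w|+2)),
\]
with constants independent of the stage. Each other prefix is obtained by
appending zeros to such a string or to the empty string, which costs only
logarithmically many further bits. Hence $\Dim(X)\le s$. At the end of a stage
devoted to $d$, the length is $(1+r)m+O(\log m)$, while $\log d$ is at most
$rm+O(\log m)$. So $\liminf_n\log d(X\uh n)/n\le1-t$ for every $A$-martingale
$d$. By Lemma~\ref{lem:mart}(3), no $A$-learner strongly $t'$-learns $X$ for any
$t'<t$.
\end{proof}

Under the substitution $\psi(s)=s/(s+b(s))$, the two functions in
\eqref{eq:laws} become the two functions in the following definition.

\begin{mydef}
A function $b$ on $(0,1)$ is \emph{admissible} if $0\le b(s)\le1-s$ and both
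\[
s+b(s)\qquad\text{and}\qquad \kappa_b(s)=\frac{(1-s)(1-s-b(s))}{b(s)}
\]
are nondecreasing.
\end{mydef}

Note that $b(s)=\beta(s,\kappa_b(s))$, where
$\beta(s,\kappa)=(1-s)^2/(\kappa+1-s)$. The function $\beta$ is nonincreasing in
$s$ and strictly decreasing in $\kappa\in[0,\infty]$. So an admissible function
is nonincreasing. Since $s+b(s)$ is nondecreasing, it is also continuous.

\begin{theorem}\label{thm:adm}
For every oracle $A$, the restriction of $b_A$ to $(0,1)$ is admissible.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:lip}, it remains to show that $\kappa_{b_A}$ is
nondecreasing. This function is continuous as a map into $[0,\infty]$. It
therefore suffices to take rationals $0<s<s'<1$ and
$0<\kappa<\kappa_{b_A}(s)$ and to prove that $b_A(s')\le\beta(s',\kappa)$. Put
\[
a=\frac{1-s}{\kappa+1-s},\qquad \rho=\frac{1-s}{1-s'}.
\]
Then $(1-s)a=\beta(s,\kappa)>b_A(s)$, so $(s,(1-s)a)$ is hidden from $A$.

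We stretch strings by inserting arbitrary bits. For $y\in\zo^m$, let
\[
\pi(i)=\lfloor\max\{i,\ am+\rho(i-am)\}\rfloor\qquad(1\le i\le m).
\]
This map is strictly increasing. A \emph{stretching} of $y$ is a string of
length $m'=\pi(m)$ that has the $i$th bit of $y$ in position $\pi(i)$ for each
$i$. Let $D'$ be large and $A$-computable. The set of strings having some
stretching in $D'$ is also large and $A$-computable. So there are arbitrarily
long strings $y$ under $(s,(1-s)a)$ with a stretching $y'\in D'$.

If $am\le j\le m'$, then $y'\uh j$ consists of $i=am+(j-am)/\rho+O(1)$ bits of
$y$ and $j-i$ inserted bits. Thus
\begin{align*}
C(y'\uh j)&\le si+(1-s)am+(j-i)+O(\log m)\\
&=j-(1-s)(i-am)+O(\log m)\\
&=s'j+(1-s')am+O(\log m).
\end{align*}
The last bound also holds for $j<am$, since $C(y'\uh j)\le j+O(1)$. Finally,
$m'=(a+\rho(1-a))m+O(1)$ and
\[
\frac{(1-s')a}{a+\rho(1-a)}=\beta(s',\kappa).
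\]
So $(s',\beta(s',\kappa)+\varepsilon)$ is hidden from $A$ for every
$\varepsilon>0$.
\end{proof}

\section{Learning curves via forcing}

In this section we prove the converse of Theorem~\ref{thm:adm}, together with a
bound on what the oracle computes.

\begin{theorem}\label{thm:real}
For every admissible function $b$, there is an oracle $T$ such that $b_T=b$ on
$(0,1)$ and every $T$-computable sequence has dimension at most
$\lim_{s\to0}b(s)$.
\end{theorem}

We begin with a finite lemma. Its first step is a fingerprint argument in the
style of Kleitman and Winston \cite{KW}.

\begin{lemma}\label{lem:cells}
Let $\F_1,\dots,\F_R$ be nonempty families of subsets of a set $\Omega$ of size
$N\ge1$, and let $J$ be a positive integer. A \emph{cell} is an intersection of
between $1$ and $J$ members of a single $\F_i$. Put
\[
\Lambda=1+\ln R+(N/J)\ln(N+1).
\]
\begin{enumerate}
\item If any $L$ cells, not necessarily distinct, have a common point, then
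some set of at most $\lceil N^{1/L}\Lambda\rceil$ points meets every member of
every $\F_i$.
\item If every cell has at least $\eta N>0$ points, then there is a list of
$\lceil8\Lambda/\eta\rceil$ points such that every member of every $\F_i$
contains at least an $\eta/2$ fraction of its entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and start with $W=\Omega$. While some $U\in\F_i$ has
$|W\setminus U|>N/J$, replace $W$ by $W\cap U$. There are fewer than $J$
replacements. At the end, $W\cap U$ is a cell for every $U\in\F_i$, and it is
obtained by deleting at most $N/J$ points from $W$. Doing this for each $i$
gives a collection of at most $R(N+1)^{N/J}=e^{\Lambda-1}$ cells such that
every member of every $\F_i$ contains one of them. It suffices to handle these
cells.

For (1), consider any nonempty subcollection, and let $f(x)$ be the fraction
of its cells that contain $x$. Choosing $L$ of its cells independently shows
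that $\sum_xf(x)^L\ge1$. So some point lies in at least an $N^{-1/L}$ fraction
of them. Repeatedly choose such a point and discard the cells that contain it.
After $\lceil N^{1/L}\Lambda\rceil$ steps, none remain.

For (2), choose the entries independently and uniformly. By the Chernoff
bound, a given cell receives too few entries with probability at most
$e^{-\Lambda}$. A union bound finishes the proof.
\end{proof}

For the rest of this section, fix an admissible $b$ and write
$\kappa=\kappa_b$.

\begin{mydef}
A \emph{system} is a sequence $G=(G_1,G_2,\dots)$ whose $k$th \emph{level}
$G_k$ is a set of strings of length at most $k^2$. Inclusion and union of
systems are taken level by level. A \emph{stem} is a finite initial segment of
a system. A stem $\tau$ \emph{contains} $G$ if $G_k\subseteq\tau_k$ for all
$k\le|\tau|$. Let $S$ be the system with
\[
S_k=\{x\mid |x|\le k^2\text{ and }C(x)<k\}.
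\]
\end{mydef}

The systems form a computable product of finite sets. We use two standard
consequences of compactness in such spaces. Computable images of $\Pi^0_1$
classes are $\Pi^0_1$, and inclusion of a $\Pi^0_1$ class in an effectively open
set is a c.e.\ relation between their indices.

Our oracle will be a system $T\supseteq S$. Keeping enough of its levels small
gives lower bounds on $b_T$.

\begin{mydef}
A \emph{promise} is a pair $(r,q)$ of rationals with $0<r<1$ and $0<q<b(r)$.
A system $G$ \emph{keeps} it at $m\ge1$ if, for some integer $0\le i\le m$,
\[
|G_k|\le2^{i-1},\qquad\text{where }k=\lceil ri+qm\rceil.
\]
This depends only on the levels up to $\lceil(r+q)m\rceil$. We call that number
the \emph{deadline} of the promise at $m$. It is at most $m$.
\end{mydef}

\begin{lemma}\label{lem:promise}
If $T\supseteq S$ keeps $(r,q)$ at all but finitely many $m$, then
$b_T(r)\ge q$.
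\end{lemma}

\begin{proof}
For each sufficiently large $m$, use $T$ to find $i$ and $k$ as in the
definition, and put into $D$ all $y\in\zo^m$ with $y\uh i\notin T_k$. At the
remaining lengths put in all strings. Then $D$ is large and $T$-computable.
For large $m$ we have $i\le m\le k^2$, so each $y\in D$ of length $m$ satisfies
$C(y\uh i)\ge k\ge ri+qm$. Hence no pair $(r,q')$ with $q'<q$ is hidden from
$T$.
\end{proof}

To obtain upper bounds on $b_T$, we will take unions of many systems. The next
definition specifies how much room these unions need at each level.

\begin{mydef}
A \emph{target} is a pair $(s,c)$ of rationals with $0<s<1$ and $b(s)<c<1-s$.
Given a target, put $a=c/(1-s)$. For $n\ge1$ and real $z\ge0$, let
\[
g_n(z)=
\begin{cases}
0&\text{if }z\le an,\\[2pt]
\frac{1-s}{s}(z-an)&\text{if }an\le z\le(s+c)n,\\[2pt]
(1-s-c)n&\text{if }z\ge(s+c)n.
\end{cases}
\]
\end{mydef}

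The function $g_n$ is continuous and nondecreasing. Comparing values at the
breakpoints, and slopes after the last one, gives
\begin{equation}\label{eq:ramp}
z+g_n(z)\le\frac{z}{s+c}.
\end{equation}
The two monotonicity conditions on $b$ ensure that this much room never
conflicts with a promise.

\begin{lemma}\label{lem:room}
Let $(r,q)$ be a promise, let $K\ge1$, and suppose that
$(b(r)-q)m\ge3+\log K$. A system $G$ keeps $(r,q)$ at $m$ in each of the
following cases.
\begin{enumerate}
\item $|G_k|\le K2^k$ when $k$ is the deadline.
\item For some target and some $n$, $|G_k|\le K2^{k+g_n(k)}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r+b(r)\le1$, the deadline is at most $m-2-\log K$. So $i=m$ works in
case (1).

In case (2), it suffices to find a real $x\in[0,m]$ such that $z=rx+b(r)m$
satisfies $z+g_n(z)\le x$. Indeed, for $i=\lfloor x\rfloor$ and
$k=\lceil ri+qm\rceil$ we then have $k\le z-2-\log K$, whence
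$\log K+k+g_n(k)\le x-2\le i-1$.

Let $a'=b(r)/(1-r)\in(0,1]$. If $a'm\le an$, take $x=a'm$. Then $z=x$ and
$g_n(z)=0$. Otherwise take $x=m$, so that $z=(r+b(r))m$. If $r\le s$, then
$r+b(r)\le s+b(s)<s+c$, and \eqref{eq:ramp} gives $z+g_n(z)\le m$. If $r>s$,
then, using $c>b(s)$,
\[
g_n(z)\le\frac{(1-s)(1-s-c)}{c}\,an\le\kappa(s)\,an\le\kappa(r)\,a'm=m-z.
\qedhere
\]
\end{proof}

\begin{mydef}
Let $\sigma$ be a stem and $Q$ a finite set of promises. A system or stem is
\emph{legal} for $(\sigma,Q)$ if it begins with $\sigma$ and keeps each promise
in $Q$ at every $m$ whose deadline exceeds $|\sigma|$. For a stem, we consider
only deadlines up to its length.

A \emph{condition} is a triple $(\sigma,Q,\W)$, where $\W$ is a nonempty
$\Pi^0_1$ class of legal systems containing $S$, and there is a positive integer
$K$ with $|H_k|\le K2^k$ for all $H\in\W$ and all $k$. A condition
$(\sigma',Q',\W')$ \emph{extends} it if $\sigma'$ is legal for $(\sigma,Q)$,
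$Q'\supseteq Q$, and every member of $\W'$ contains a member of $\W$.
\end{mydef}

Legality of stems is decidable, and extension is transitive. The initial
condition has the empty stem, no promises, and the class of all $H\supseteq S$
with $|H_k|\le2^k$ for all $k$. This class is $\Pi^0_1$ because $S$ is c.e., and
$S$ belongs to it.

We can \emph{advance} a condition to any finite set of promises $Q'\supseteq Q$
and any constant $K'\ge K$. Choose $M>|\sigma|$ with
$(b(r)-q)M\ge3+\log K'$ for all $(r,q)\in Q'$. Let $\sigma'$ be the first $M$
levels of some member of $\W$, and retain the members of $\W$ that begin with
$\sigma'$. By Lemma~\ref{lem:room}(1), this gives an extension with promise set
$Q'$ and the same constant $K$. Moreover, Lemma~\ref{lem:room} applies with
constant $K'$ at every deadline beyond $\sigma'$.

The oracle $T$ will be the union of the stems in a sequence of conditions, each
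extending the last. For every Turing functional $\Phi$, target $(s,c)$, and
integer $L\ge1$, we have two requirements.
\begin{itemize}
\item[(D)] If $\Phi^T$ is an infinite binary sequence, then
$C(\Phi^T\uh n)\le(s+c+3/L)n$ for some $n\ge L$.
\item[(H)] If $\Phi^T$ is the characteristic function of a large set, then this
set contains a string of length at least $L$ that lies under $(s,c+3/L)$.
\end{itemize}

\begin{lemma}\label{lem:meet}
For each requirement, every condition has an extension that guarantees the
requirement, however the sequence of conditions continues.
\end{lemma}

\begin{proof}
First advance the condition with $K'=LK$, and call the result $(\sigma,Q,\W)$.
Throughout the proof, $n$ ranges over the positive multiples of a fixed integer,
chosen so that $an$, $\ell=(1-a)n/L$, and $s\ell$ are integers. Then
$(s+c)n=an+Ls\ell$ is an integer too.

We define the \emph{output} of a stem $\tau$ at $n$ using computations that
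consult only the levels in $\tau$. For (D), it is the singleton
$\{\Phi^\tau\uh n\}$, provided that these $n$ bits are defined. For (H), it is
$\{y\in\zo^n\mid\Phi^\tau(y)=1\}$, provided that $\Phi^\tau$ halts on all of
$\zo^n$ and this set has at least $2^{n-1}$ elements. In all other cases the
output is empty.

For a system $G$, let $U_n(G)$ be the union of the outputs at $n$ of all legal
stems that contain $G$. The relation $y\in U_n(G)$ is effectively open in $G$,
and
\begin{equation}\label{eq:anti}
G\subseteq G'\quad\Longrightarrow\quad U_n(G')\subseteq U_n(G).
\end{equation}
Let $\M_n$ be the class of systems $G$ that begin with $\sigma$, contain a
member of $\W$, and satisfy $|G_k|\le LK2^{k+g_n(k)}$ for all $k$. This class is
$\Pi^0_1$. Its members are legal by Lemma~\ref{lem:room}(2).

Suppose first that $\W'=\{G\in\M_n\mid U_n(G)=\emptyset\}$ is nonempty for some
$n$. Since $g_n\le n$, the triple $(\sigma,Q,\W')$ is a condition, and it
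extends $(\sigma,Q,\W)$. Every later stem is legal for $(\sigma,Q)$ and contains
a member of $\W'$, so its output at $n$ is empty. The hypothesis of the
requirement therefore fails for $T$, and we are done.

From now on, assume that $U_n(G)\ne\emptyset$ for all $n$ and all $G\in\M_n$.
For (D), call a set $V\subseteq\zo^n$ \emph{slim} if $|V|\le2^{(s+c+2/L)n}$. For
(H), call it slim if, for each $i\le n$, its members have at most
$2^{si+(c+2/L)n}$ distinct prefixes of length $i$.

\medskip\noindent\textbf{Claim.}
\emph{For all sufficiently large $n$, some slim set meets $U_n(H)$ for every
$H\in\W$.}
\medskip

We will use the following count. If $R(k)$ is the number of stems of length $k$
whose $j$th level has at most $K2^j$ elements for each $j$, then
\begin{equation}\label{eq:count}
\log R(k)\le\sum_{j\le k}(j^2+1)K2^j=O(k^22^k).
\end{equation}

\emph{Proof of the claim for (D).}
Group the members $H$ of $\W$ by their first $(s+c)n$ levels. The sets $U_n(H)$
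from each group form one family in Lemma~\ref{lem:cells}, which we apply with
$\Omega=\zo^n$ and $J=2^{(1-s-c)n}$. Given $L$ cells, let $G$ be the union of
all the systems used to form them. For $k\le(s+c)n$ we have $|G_k|\le LK2^k$,
because systems in one group agree at that level. For larger $k$ we have
$|G_k|\le LJK2^k=LK2^{k+g_n(k)}$. So $G\in\M_n$. By \eqref{eq:anti}, the
nonempty set $U_n(G)$ lies in all $L$ cells. Lemma~\ref{lem:cells}(1) and
\eqref{eq:count} now give a set of size $O(n^22^{(s+c+1/L)n})$ that meets every
$U_n(H)$. It is slim for large $n$.

\smallskip
\emph{Proof of the claim for (H).}
Let $J=2^{(1-s)\ell}$, and for $0\le j\le L$ put
\[
i_j=an+j\ell,\qquad k_j=an+js\ell=si_j+cn.
\]
Then $i_L=n$ and $2^{g_n(k_j)}=J^j$. An \emph{$L$-bundle} is a member of $\W$.
For $j=L,\dots,1$, a \emph{$(j-1)$-bundle} is a union of between $1$ and $J$
many $j$-bundles that agree on their first $k_j$ levels. By downward induction,
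a $j$-bundle $G$ satisfies
\[
|G_k|\le K2^kJ^{e},\qquad\text{where }e=|\{j'\mid j<j'\le L,\ k_{j'}<k\}|.
\]
This has two consequences. First, there are at most $R(k_j)$ possibilities for
the first $k_j$ levels of a $j$-bundle. Second, every $0$-bundle $G$ belongs to
$\M_n$, so $|U_n(G)|\ge2^{n-1}$.

Let $\eta_0=1/2$ and $\eta_j=\eta_{j-1}^2/8$. We construct nonempty lists $V_j$
of strings of length $i_j$, with repetitions allowed, having the following
properties.
\begin{enumerate}
\item[(i)] $|V_j|\le n^{O(1)}2^{k_j}$, and for $j\ge1$ each entry of $V_j$
extends an entry of $V_{j-1}$.
\item[(ii)] Choose an entry of $V_j$ uniformly, and extend it by uniformly
random bits to a string $y$ of length $n$. Then $\Pr[y\in U_n(G)]\ge\eta_j$ for
every $j$-bundle $G$.
\end{enumerate}
Since $i_0=k_0$, we can let $V_0$ list all strings of length $i_0$.

Given $V_{j-1}$, let $\Omega$ be the list of all $vz$, where $v$ is an entry of
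$V_{j-1}$ and $z\in\zo^\ell$. We regard its entries as distinct points. Put
$\eta=\eta_{j-1}/2$. For a system $G$, let $F(G)$ consist of those points of
$\Omega$ for which at least an $\eta$ fraction of their length-$n$ extensions
lie in $U_n(G)$. By (ii) and averaging, $|F(G)|\ge\eta|\Omega|$ for every
$(j-1)$-bundle $G$.

Group the $j$-bundles $G$ by their first $k_j$ levels, and let the sets $F(G)$
from each group form one family. By \eqref{eq:anti}, every cell contains $F(G')$
for some $(j-1)$-bundle $G'$. So Lemma~\ref{lem:cells}(2) applies, and we let
$V_j$ be the list that it provides. Since
\[
|\Omega|/J=|V_{j-1}|\,2^{s\ell}\le n^{O(1)}2^{k_j},
\]
property (i) follows from \eqref{eq:count}. Property (ii) holds because
$(\eta/2)\cdot\eta=\eta_j$.

By (ii), the set $V$ of entries of $V_L$ meets $U_n(H)$ for every $H\in\W$.
For $i\le an$, its members have at most $2^i\le2^{si+cn}$ prefixes of length
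$i$. For $i_{j-1}<i\le i_j$, they have at most
$|V_j|\le n^{O(1)}2^{si+cn+n/L}$. So $V$ is slim for large $n$. This proves the
claim.

\medskip
Slimness is decidable. By compactness, the statement that $V$ meets $U_n(H)$ for
every $H\in\W$ is c.e.\ in $n$ and $V$. A search without an oracle therefore
finds such a slim set $V^{(n)}$ from each sufficiently large $n$. The search
uses only $\sigma,Q,\Phi,s,c,L$ and an index for $\W$. For (D), each
$y\in V^{(n)}$ can be described by $n$ and its position in $V^{(n)}$. For (H),
each prefix $y\uh i$ can be described by $n$, $i$, and its position among the
prefixes of that length. Hence we can fix $n\ge L$ so large that every
$y\in V^{(n)}$ has $C(y)\le(s+c+3/L)n$ in case (D), and lies under $(s,c+3/L)$
in case (H).

Choose $H\in\W$ and a legal stem $\tau$ containing $H$ whose output at $n$ meets
$V^{(n)}$. Form $\W'$ by taking all members of $\W$ that $\tau$ contains and
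replacing their first $|\tau|$ levels by $\tau$. This is a nonempty $\Pi^0_1$
class whose levels have size $O(2^k)$ uniformly. Its members are legal for
$(\tau,Q)$ by Lemma~\ref{lem:room}(1). Thus $(\tau,Q,\W')$ is an extension, and
every $T$ beginning with $\tau$ satisfies the requirement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
There are countably many promises and requirements. Starting from the initial
condition, add each promise at some step by advancing, and meet each
requirement at some step by Lemma~\ref{lem:meet}. Advance infinitely often, so
that the stems converge to a system $T$. Then $T\supseteq S$, and $T$ keeps each
promise at all but finitely many $m$.

Let $s\in(0,1)$ be rational. Lemma~\ref{lem:promise} gives $b_T(s)\ge b(s)$. The
requirements (H), as $L\to\infty$, give $b_T(s)\le c$ for every target $(s,c)$.
Together with $b_T(s)\le1-s$, this gives $b_T(s)\le b(s)$. Both functions are
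continuous, so $b_T=b$ on $(0,1)$.

Let $\theta=\lim_{s\to0}b(s)$. The dimension bound is trivial if $\theta=1$.
Otherwise there are targets with $s+c$ arbitrarily close to $\theta$. By the
requirements (D), every $T$-computable sequence has dimension at most $s+c$ for
each of them.
\end{proof}

\section{The learning curves of oracles}

We can now assemble the classification.

\begin{theorem}\label{thm:main}
Let $\varphi,\psi:(0,1)\to[0,1]$. There is an oracle $A$ with
$\varphi_A=\varphi$ and $\psi_A=\psi$ if and only if the following conditions
hold.
\begin{enumerate}
\item $\psi(s)\ge s$ for all $s$, and both functions in \eqref{eq:laws} are
nondecreasing.
\item $\varphi(s)=\min\{1,s/\theta\}$ for all $s$, where
$\theta=\lim_{s\to0}s/\psi(s)$.
\end{enumerate}
When they hold, every such $A$ satisfies
$\sup\{\dim(X)\mid X\le_{\mathrm T}A\}\ge\theta$, and equality holds for some
such $A$.
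\end{theorem}

\begin{proof}
Condition (1) says exactly that $\psi(s)=s/(s+b(s))$ for an admissible $b$, and
then $\theta=\lim_{s\to0}b(s)$. By continuity,
$\theta_A=\lim_{s\to0}b_A(s)$ for every $A$. So the conditions are necessary by
Theorems~\ref{thm:phi}, \ref{thm:psi}, and~\ref{thm:adm}. They are sufficient by
Theorems~\ref{thm:phi}, \ref{thm:psi}, and~\ref{thm:real}, the last of which
provides an oracle computing no sequence of dimension above $\theta$. Finally,
if $0<s<\theta$, then $\varphi_A(s)<1$. So $A$ computes a sequence of dimension
greater than $s$ by Observation~\ref{obs:complete}.
\end{proof}

\begin{corollary}\label{cor:env}
If $\theta_A=\theta>0$, then for all $0<s<1$,
\[
\frac{s(1-\theta s)}{\theta+(1-2\theta)s}\ \le\ \psi_A(s)\ \le\
\min\Bigl\{1,\frac{s}{\theta}\Bigr\}.
\]
For every $\theta\in(0,1]$, each of these two bounds is the strong learning
curve of an oracle $A$ with $\theta_A=\theta$.
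\end{corollary}

\begin{proof}
Let $\kappa_0=(1-\theta)/\theta$. Monotonicity gives $s+b_A(s)\ge\theta$ and
$\kappa_{b_A}(s)\ge\kappa_0$, so
\[
\max\{0,\theta-s\}\le b_A(s)\le\beta(s,\kappa_0).
\]
Theorem~\ref{thm:psi} turns these inequalities into the stated ones. Both
bounds on $b_A$ are admissible. For the first, $s+b(s)=\max\{s,\theta\}$, and
$\kappa_b(s)$ is $(1-\theta)(1-s)/(\theta-s)$ for $s<\theta$ and $\infty$
afterward. For the second, $\kappa_b$ is constant, and $s+b(s)$ has derivative
$\kappa_0^2/(\kappa_0+1-s)^2\ge0$.
\end{proof}

In particular, exact learning at a single value of either dimension forces
exact learning at all values of both.

\begin{corollary}
If $\varphi_A(s)=s$ or $\psi_A(s)=s$ for some $s\in(0,1)$, then
$\varphi_A(s)=\psi_A(s)=s$ for every $s\in(0,1)$.
\end{corollary}

\begin{proof}
If $\theta_A<1$, then $\varphi_A(s)>s$ for all $s$. Also
$\kappa_{b_A}(s)\ge(1-\theta_A)/\theta_A>0$, so $\psi_A(s)>s$ for all $s$. Hence
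$\theta_A=1$, and Theorem~\ref{thm:phi} and Corollary~\ref{cor:env} apply.
\end{proof}

\end{document}
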